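# The Cost of Settling a Vertex: A Cube-Root Law for Active Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active algorithm for graphical model selection saves samples by *settling* vertices: it stops observing a vertex once it is sure that the degrees nearby are small. We ask what it costs to be sure. We study well-conditioned Gaussian models in which a neighborhood of size $k$ can be found from $O(k\log p)$ samples, and we assume neither faithfulness nor incoherence. Let $\bar d_{\max}$ be the average local maximum degree. We show that algorithms that never return to a settled vertex need, up to a factor of $\log p$, exactly
$$p\,\bar d_{\max}+p\min\{d_{\max},(p\,\bar d_{\max})^{1/3}\}$$
scalar samples. For bounded $\bar d_{\max}$ this is $p^{4/3}$ in the worst case. Passive sampling needs $p^{3/2}$, and the rate known under strong faithfulness is $p\log p$. The same law holds for all adaptive algorithms if non-edges may carry interactions much weaker than edges. If they may not, we prove a worst-case lower bound of $p^{5/4}$ for all adaptive algorithms, and give a family on which returning to settled vertices saves a polynomial factor. The upper bound comes from a test that verifies all neighborhoods jointly.

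## 1. Introduction

When each coordinate of a sample must be paid for, the natural cost of learning a graphical model is the number of scalars observed. Dasarathy, Singh, Balcan and Park [1] proposed a general scheme for reducing this cost. At scale $\ell=1,2,4,\dots$ it draws $O(\ell\log p)$ samples, *selects* a candidate neighborhood for each vertex, and *verifies* the candidate. A vertex is settled once it and its neighbors have been verified. The resulting rate is $\bar d_{\max}\,p\log p$, compared with $d_{\max}\,p\log p$ for passive sampling.

This calculation treats verification as no more expensive than selection. But the two tasks differ. Selection at scale $\ell$ only has to work for vertices of degree at most $\ell$. Verification has to reject vertices of much larger degree, whose edges may all be too weak to see at that scale. A strong faithfulness assumption excludes such vertices in [1]. As we explain in Section 2.1, for well-conditioned models that assumption excludes large degrees altogether.

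We therefore keep only the assumptions that make selection possible, and ask for the price of verification. The answer is about $(p\bar d_{\max})^{1/3}$ samples per vertex, unless $d_{\max}$ is smaller.

The exponent has a simple explanation. Most neighbors of a vertex of degree $\ell$ must have degree $\Omega(\ell)$, and there are $w=O(|E|/\ell)$ such vertices. A dependence spread over $\ell$ out of $w$ variables takes about $\min\{\ell,\sqrt w\}$ samples to detect. This is largest at $\ell\approx|E|^{1/3}$. The difficulty for an algorithm is that the $w$ variables to test against are the very ones it is looking for. We resolve this by showing that the high-degree vertices are essentially the unique largest set in which every member has unexplained dependence on the others.

### 1.1 Related Work

Scarlett and Cevher [2] proved lower bounds for the sampling model of [1] using Fano's inequality. Their Gaussian ensembles, matchings and disjoint cliques, measure the cost of finding neighborhoods. We use their method for the first term of our rate. The second term is new, and it can exceed the first by a power of $p$. Vats, Nowak and Baraniuk [3] separated active from passive sampling on two-cluster graphs, assuming faithfulness and prior knowledge of the decomposition. Our upper bound needs neither.

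Verifying a single neighborhood is a testing problem in regression with unknown noise variance. Its $\sqrt p$ barrier is well understood [4], [5], [6], and our second-moment calculation follows that literature. Our basic statistic is a split-sample relative of the one in [7]. Applied to one vertex at a time, such tests cost about $p^{3/2}$ scalars, which for bounded $\bar d_{\max}$ is no better than passive sampling.

Tandon and Ravikumar [8] identify hubs of Ising models from the failure of neighborhood estimation. Other formulations of hub detection appear in [9], [10]. We also borrow four ideas: support recovery by exhaustive least squares [11], scanning for a submatrix [12], discarding rows to restore a spectral bound [13], and examining the least-sampled coordinate of an adaptive design [14].

## 2. Problem Statement

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, let $K=\Sigma^{-1}$, and let $G=([p],E)$ be a graph. Write $N(i)$ for the neighborhood of $i$, $\overline N(i)=N(i)\cup\{i\}$ and $d_i=|N(i)|$. As in [1], put
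$$d^i_{\max}=\max_{j\in\overline N(i)}d_j,\qquad \bar d_{\max}=\frac1p\sum_i d^i_{\max}.$$
Every graph satisfies $2|E|\le p\bar d_{\max}$ and $d_{\max}^2\le p\bar d_{\max}$. We write $\|\cdot\|$ for the Euclidean and operator norms.

Fix constants $\Lambda\ge1$ and $\kappa>\eta\ge0$. We assume the following.

- **(B1)** $\Lambda^{-1}I\preceq K\preceq\Lambda I$.
- **(B2)** $|K_{ij}|\ge\kappa/\sqrt{d_i}$ for every $i$ and every $j\in N(i)$.
- **(B3)** $\sum_{j\notin\overline N(i)}K_{ij}^2\le\eta^2/(d_i+1)$ for every $i$.

Assumption (B2) is the signal strength at which $N(i)$ can be found from $O(d_i\log p)$ samples. Since $\sum_jK_{ij}^2\le\Lambda^2$, it cannot be strengthened by more than a constant factor. When $\eta=0$, (B3) is the usual Markov property. A small $\eta>0$ lets the non-edges of a row carry, in total, a small fraction of the energy of one edge.

The graph is determined by $K$. Indeed, if another valid neighborhood had $k\ge1$ members outside $N(i)$, they would have energy at least $\kappa^2k/(d_i+k)\ge\kappa^2/(d_i+1)$, contradicting (B3).

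Let $\mathcal M_\eta(\bar d,D)$ be the set of models satisfying (B1)–(B3) with $\bar d_{\max}\le\bar d$ and $d_{\max}\le D$.

**Definition 1.** At step $t$, an algorithm chooses $S_t\subseteq[p]$, using its past observations and internal randomness, and observes a fresh copy of $X_{S_t}$. It has *budget* $B$ if $\sum_t|S_t|\le B$ always. It is *nested* if $S_1\supseteq S_2\supseteq\cdots$, and *passive* if the sets do not depend on the observations. It *learns* a class if it outputs $G$ with probability at least $0.9$ under every model in the class.

Every instance of the scheme in [1] is nested, whatever its subroutines.

### 2.1 (B2) versus strong faithfulness

The guarantees in [1] assume that every nonzero partial correlation is at least $m$ in magnitude, and the constant in their rate is of order at least $m^{-2}$. Under (B1) we have $\sum_jK_{ij}^2/(K_{ii}K_{jj})\le\Lambda^4$, so $m^{-2}\ge d_{\max}/\Lambda^4$. For well-conditioned models, those guarantees are therefore no smaller in order than the passive rate. In the other direction, (B1) and strong faithfulness imply (B2) with $\kappa=m/\Lambda$.

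It matters that (B2) holds at both ends of an edge. If it were imposed only at the end of larger degree, a single star would force every algorithm to use $\Omega(p\,d_{\max})$ scalars. See the remark in Appendix B.

## 3. The JoVe Algorithm

We call our algorithm JoVe, for Joint Verification. It keeps the doubling schedule and the settling rule of [1]. The set $U$ holds the unverified vertices, and $F$ holds the unsettled ones. The constants $c$ and $C_1$ depend only on $\kappa$ and $\Lambda$.

> **Algorithm 1: JoVe**, with budget $B$
>
> Set $\ell=\lfloor B/(30c\,p\log p)\rfloor$ and $U=F=[p]$. While $U\ne\emptyset$ and the budget permits, perform the following round.
>
> 1. Draw batches $0,1,2$, each consisting of $n=\lceil c\,\ell\log p\rceil$ samples of $X_F$.
> 2. *Select.* For $i\in U$, let $\hat b_i$ minimize the sum of $(X_i-b^TX)^2$ over batch 0. The minimum is over vectors $b$ supported in $F\setminus\{i\}$ that have $k\le2\ell$ nonzero entries, each of magnitude at least $\kappa/(2\Lambda\sqrt k)$. Set $\widehat N(i)=\operatorname{supp}\hat b_i$.
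> 3. *Verify.* Replace $U$ by the output of Algorithm 2.
> 4. *Settle.* Replace $F$ by $U\cup\{j\in F:\widehat N(j)\cap U\ne\emptyset\}$, and double $\ell$.
>
> Return the graph with edges $\{i,j\}$ for $j\in\widehat N(i)$.

Verification uses covariances with a residual. For $b$ supported in $F\setminus\{i\}$, define $r(i,b)\in\mathbb R^F$ by
$$r(i,b)_j=\mathbb E[(X_i-b^TX)X_j]\quad(j\ne i),\qquad r(i,b)_i=0.$$
Let $\hat r^{(1)}(i,b)$ and $\hat r^{(2)}(i,b)$ be its empirical versions on batches 1 and 2. Then
$$Z(i,b,A)=\sum_{j\in A}\hat r^{(1)}(i,b)_j\,\hat r^{(2)}(i,b)_j$$
is an unbiased estimate of $\|r(i,b)_A\|^2$. Put $\mu=\kappa^2/(4\Lambda^4)$ and $\epsilon=\kappa/(16\Lambda^3)$.

> **Algorithm 2: Joint verification**
>
> 1. Let $Q=\{i\in U:|\widehat N(i)|\le\ell\}$. For $i\in Q$, let
> $$J_i=\widehat N(i)\cup\{j\in F:|\widehat N(j)|\le\ell,\ i\in\widehat N(j)\}.$$
> 2. *Prune.* Find a largest $W\subseteq Q$ for which there are vectors $\tilde b_i$, $i\in W$, supported in $F\setminus\{i\}$, with $\|\tilde b_i-\hat b_i\|\le\epsilon$, that form the rows of a matrix of norm at most $2\Lambda^2$. Set $\tilde b_i=0$ for $i\in U\setminus W$.
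> 3. *Scan.* Let $\widehat R$ have rows $\hat r^{(1)}(i,\tilde b_i)$. Call a set $A$ with $U\setminus W\subseteq A\subseteq U$ *self-supporting* if
>    - **(S1)** $\|\widehat R_{AA}\|\le C_1\ell$, and $\|\widehat R_{iA}\|^2\le C_1\ell$ for all $i\in A$;
>    - **(S2)** $\max\{Z(i,\tilde b_i,A),Z(i,\tilde b_i,J_i)\}\ge\mu/4$ for all $i\in A\cap W$.
>
>    Let $\widehat A$ be a largest self-supporting set, or $U$ if there is none.
> 4. Output $(U\setminus Q)\cup\{i\in Q:Z(i,\hat b_i,\widehat A\cup J_i)\ge\mu/4\}$.

Condition (S1) rules out sets whose members align by chance in batch 1. Pruning prevents the incorrect regressions of high-degree vertices from making the true set violate (S1).

The performance of JoVe depends on the tail of the degree sequence. Define
$$V_\ell=\{i:d_i>\ell\},\qquad \ell^*=\min\{\ell\in\mathbb N,\ \ell\ge1:|V_\ell|\le\ell^2\log p\}.$$
Since $|V_\ell|\le2|E|/\ell$, we have
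$$\ell^*\le1+\min\{d_{\max},(2|E|/\log p)^{1/3}\}.$$

**Theorem 1.** *Let $p\ge3$, and suppose (B1)–(B3) hold with $\eta\le\eta_0:=\kappa/(200\Lambda^5)$. For suitable $c$ and $C_1$, JoVe returns $G$ with probability at least $1-1/p$ whenever*
$$B\ge30c\,\max\{\lceil\bar d_{\max}\rceil,\ell^*\}\,p\log p.$$
*In particular, $O(\bar d_{\max}\,p\log p+p\,|E|^{1/3}\log^{2/3}p+p\log p)$ scalars suffice.*

JoVe is nested, and it is given no information about the graph. The main step of the proof, in Appendix A, shows that Algorithm 2 recovers $V_\ell$ exactly from $O(\ell\log p)$ samples whenever $|V_\ell|\le\ell^2\log p$. The degrees in $V_\ell$ may far exceed this sample size.

## 4. Lower Bounds

Throughout this section, let $\Lambda\ge2$, $\kappa\le1/100$ and $p\ge2^{15}$.

**Theorem 2.** *Let $1\le\bar d\le D\le\sqrt{p\bar d}$ and $D\ge32$, and put $\Delta=\min\{D,(p\bar d)^{1/3}\}$. There is a universal constant $c_0>0$ such that every algorithm with budget $B$ that learns $\mathcal M_\eta(\bar d,D)$ satisfies the following.*

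- *(a) $B\ge c_0\,p\,\big(\bar d\log(2p/\bar d)+\sqrt D\big)$.*
- *(b) If the algorithm is nested, then $B\ge c_0\,p\Delta$.*
- *(c) If $\eta\ge8\kappa^2$, then $B\ge c_0\,p\Delta\log(2p\bar d/\Delta^3)$.*
- *(d) If the algorithm is passive, then $B\ge c_0\,pD$.*

The proof is in Appendix B. Theorems 1 and 2 give the following minimax budgets, each up to a factor $O(\log p)$.

| Algorithms | Models | Minimax budget |
|---|---|---|
| Passive | $0\le\eta\le\eta_0$ | $pD$ |
| Nested | $0\le\eta\le\eta_0$ | $p(\bar d+\Delta)$ |
| All | $8\kappa^2\le\eta\le\eta_0$ | $p(\bar d+\Delta)$ |
| All | $\eta=0$, at most $D$ vertices of degree above $\bar d$ | $p(\bar d+\sqrt D)$ |

The passive upper bound is a single selection step with $\ell=\lceil D\rceil$. The range of $\eta$ in the third row is nonempty when $\kappa\le1/(1600\Lambda^5)$. In the last row $\ell^*\le1+\bar d+\sqrt{D/\log p}$, and the models used to prove (a) belong to this subclass.

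In two regimes the bounds agree up to constants. Fix $a>0$.

- If $\sqrt{p/\log p}\le\bar d\le p^{1-a}$, the minimax budget is $\Theta(\bar d\,p\log p)$. Here the rate of [1] holds without faithfulness and is optimal.
- If $D\le p^{1/3-a}$ in the third row, the minimax budget is $\Theta(D\,p\log p)$. Here adaptivity gains only a constant factor, however small $\bar d$ is.

Parts (b) and (c) have different hypotheses for a reason. Marginalizing out a hub creates weak interactions among its neighbors. When $\eta=0$, these can reveal the hub's weights to an algorithm that never observes the hub. A nested algorithm may learn this only after settling the hub, whereas a general algorithm can go back to it.

**Theorem 3.** *There is a subclass of $\mathcal M_0(1,p^{1/3})$ that nested algorithms need budget $\Omega(p^{4/3})$ to learn, but that a three-round algorithm learns with budget $O(p\log p)$.*

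The proof is in Appendix C.

## 5. Discussion

Without strong faithfulness, verification is the dominant cost of successive marginalization on sparse graphs. Adaptivity still gives a polynomial saving, but for nested algorithms it begins only when $d_{\max}$ exceeds $(p\bar d_{\max})^{1/3}$.

We have not determined the rate for unrestricted algorithms on the whole class with $\eta=0$. For bounded $\bar d_{\max}$, our results place it between $p^{5/4}$ and $p^{4/3}\log^{2/3}p$. Also, JoVe uses exhaustive search, and we do not know whether its rate can be attained in polynomial time.

## References

[1] G. Dasarathy, A. Singh, M.-F. Balcan and J. H. Park, "Active learning algorithms for graphical model selection," *AISTATS*, 2016.

[2] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," *AISTATS*, 2017.

[3] D. Vats, R. D. Nowak and R. G. Baraniuk, "Active learning for undirected graphical model selection," *AISTATS*, 2014.

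[4] N. Verzelen and F. Villers, "Goodness-of-fit tests for high-dimensional Gaussian linear models," *Ann. Statist.*, 2010.

[5] Y. Ingster, A. Tsybakov and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Stat.*, 2010.

[6] A. Carpentier and N. Verzelen, "Optimal sparsity testing in linear regression model," arXiv:1901.08802.

[7] P.-S. Zhong and S. X. Chen, "Tests for high-dimensional regression coefficients with factorial designs," *J. Amer. Statist. Assoc.*, 2011.

[8] R. Tandon and P. Ravikumar, "Learning graphs with a few hubs," *ICML*, 2014.

[9] A. Hero and B. Rajaratnam, "Hub discovery in partial correlation graphs," *IEEE Trans. Inf. Theory*, 2012.

[10] R. Kannan and S. Vempala, "Chi-squared amplification: identifying hidden hubs," arXiv:1608.03643.

[11] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

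[12] C. Butucea, Y. Ingster and I. Suslina, "Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix," *ESAIM Probab. Stat.*, 2015.

[13] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[14] R. Castro, G. Lugosi and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, 2014.

[15] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families I: bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, 2015.

[16] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

## Appendix A: Proof of Theorem 1

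Here $C$ denotes constants that depend on $\kappa$ and $\Lambda$ but not on $c$. We choose $c\ge1$ last, as large as needed. Facts 1–3 are stated in Appendix D.

Define $\beta_i\in\mathbb R^p$ by $\beta_{ij}=-K_{ij}/K_{ii}$ for $j\ne i$, and $\beta_{ii}=0$. Then $X_i-\beta_i^TX$ is independent of the other coordinates of $X$ and has variance at most $\Lambda$. Moreover,
$$|\beta_{ij}|\ge\frac{\kappa}{\Lambda\sqrt{d_i}}\quad(j\in N(i)),\qquad\|(\beta_i)_{N(i)^c}\|\le\frac{\Lambda\eta}{\sqrt{d_i+1}}.\tag{1}$$

**Lemma 1 (Selection).** *Suppose $\overline N(i)\subseteq F$ for all $i\in U$. With probability at least $1-p^{-4}$, every $i\in U$ has $\|\hat b_i\|\le8\Lambda$, and every $i\in U$ with $d_i\le2\ell$ has $\widehat N(i)=N(i)$ and $\|\hat b_i-\beta_i\|\le\epsilon$.*

*Proof.* Fix $i$. Let $y$ and $\mathbf X$ hold the batch-0 samples of $X_i$ and $X_{F\setminus\{i\}}$. Write $N=N(i)$ and $d=d_i$, and decompose
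$$y=\mathbf X_N(\beta_i)_N+\omega+\xi.$$
Here $\omega$ is the contribution of the non-neighbors, and $\xi$ is independent of $\mathbf X$. Let $P_T$ be the projection onto the span of the columns indexed by $T$.

By Fact 1, Gaussian tail bounds and union bounds over supports, the following hold with probability at least $1-p^{-5}$. The last two are needed only when $d\le2\ell$.

1. $\|\mathbf Xv\|^2\ge n\|v\|^2/(4\Lambda)$ for all $4\ell$-sparse $v$.
2. $\|y\|^2\le4n\Lambda$ and $\|\omega\|^2\le4n\Lambda^3\eta^2/(d+1)$.
3. $\|(P_T-P_N)\xi\|^2\le C|T\setminus N|\log p$ for all $T\supseteq N$ with $|T|\le4\ell$.
4. $\|\mathbf X_N^+\xi\|_\infty\le C\sqrt{\log p/n}$, where $+$ denotes the pseudoinverse.

Since $b=0$ is feasible, $\|\mathbf X\hat b_i\|\le2\|y\|$. Hence $\|\hat b_i\|\le8\Lambda$.

Now let $d\le2\ell$, and let $b^\circ$ be the least squares estimate on $N$. Items 1 and 2 give $\|\mathbf X_N^+\omega\|\le4\Lambda^2\eta/\sqrt{d+1}$. With item 4 and (1), this shows that $b^\circ$ has support $N$, is feasible, and satisfies
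$$\|b^\circ-\beta_i\|\le5\Lambda^2\eta+C/\sqrt c\le\epsilon.$$

Let $S=\widehat N(i)$, $T=S\cup N$ and $k=|S\setminus N|$. Optimality of $\hat b_i$ and Pythagoras' theorem give $\|P_Ty-\mathbf X\hat b_i\|\le\|(P_T-P_N)y\|$. Therefore
$$\|\mathbf X(\hat b_i-b^\circ)\|\le2\|\omega\|+2\|(P_T-P_N)\xi\|,$$
and so
$$\|\hat b_i-b^\circ\|^2\le\frac{128\Lambda^4\eta^2}{d+1}+\frac{Ck}{c\,\ell}.\tag{2}$$

If $S\ne N$, feasibility of the two vectors gives
$$\|\hat b_i-b^\circ\|^2\ge\frac{\kappa^2}{4\Lambda^2}\max\Big\{\frac1{d+1},\frac k{2\ell}\Big\}.$$
For $k\ge1$ this follows from $|S|\le\min\{d+k,2\ell\}$. For $k=0$ it follows from any coordinate in $N\setminus S$. This bound contradicts (2) for large $c$. Thus $S=N$ and $\hat b_i=b^\circ$. ∎

Call a round *valid* if, at its start:

- $V_\ell\subseteq U$ and $|V_\ell|\le\ell^2\log p$;
- $\overline N(i)\subseteq F$ for all $i\in U$;
- $\widehat N(j)=N(j)$ for all $j\notin U$.

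**Lemma 2 (Verification).** *In a valid round, condition on a batch 0 for which the conclusion of Lemma 1 holds. Then Algorithm 2 outputs $V_\ell$ with probability at least $1-p^{-4}$.*

*Proof.* Write $V=V_\ell$. The sets $Q,W,J_i$ and the vectors $\hat b_i,\tilde b_i$ are now fixed. Every $j\notin V$ has $\widehat N(j)=N(j)$.

*Step 1: The relevant sets are small.* By (B2), each neighbor of $i$ outside $V$ contributes at least $\kappa^2/\ell$ to $\sum_jK_{ij}^2\le\Lambda^2$. Hence
$$|J_i|\le\ell+|V|+\ell\Lambda^2/\kappa^2\le C\ell^2\log p.$$

The set $U\setminus V$ is feasible for pruning. To see this, take the restrictions of the $\beta_i$ to $F$. They form a submatrix of $I-\operatorname{diag}(K)^{-1}K$, whose norm is at most $2\Lambda^2$. It follows that $|U\setminus W|\le|V|$, so
$$V'=V\cup(U\setminus W)$$
has at most $2\ell^2\log p$ elements. We will show that $\widehat A=V'$.

*Step 2: A gap in the population statistic.* Let $i\in Q$ and $\|b-\hat b_i\|\le\epsilon$. For $j\in F\setminus\{i\}$ we have $r(i,b)_j=(\Sigma(\beta_i-b))_j$. We claim that
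$$\|r(i,b)\|^2\le\mu/16\ \text{ if }i\notin V,\qquad\|r(i,b)_{V\cup J_i}\|^2\ge\mu\ \text{ if }i\in V.\tag{3}$$
The first bound holds because $\|\beta_i-b\|\le2\epsilon$ and $2\Lambda\epsilon=\sqrt\mu/4$.

For the second, Lemma 1 shows that $i\in Q\cap V$ has $d_i>2\ell$. So $\widehat N(i)$ misses at least half of $N(i)$. The set $T=(V\cup J_i)\setminus\{i\}$ contains $N(i)\cup\widehat N(i)$. Let $\delta$ be the restriction of $\beta_i-\hat b_i$ to $T$. By (1),
$$\|\delta\|\ge\frac{\kappa}{\sqrt2\Lambda},\qquad\|\beta_i-b-\delta\|\le\Lambda\eta+\epsilon\le2\epsilon.$$
Since $\Sigma_{TT}\succeq\Lambda^{-1}I$, we get $\|r(i,b)_T\|\ge\sqrt{2\mu}-\sqrt\mu/4\ge\sqrt\mu$.

*Step 3: Norm bounds.* Consider a Gaussian data matrix with $n$ independent rows, row covariance of norm at most $C$, and at most $C\ell^2\log p\le C\ell n$ columns. By Fact 1 its norm is at most $C\sqrt{n\ell}$, except with probability $e^{-n/2}$. For a single column the bound is $C\sqrt n$.

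The matrix $\widehat R_{V'V'}$ is $1/n$ times a product of two such matrices, with its diagonal removed. Pruning supplies the covariance bound for the matrix of residuals. Removing the diagonal at most doubles the norm. So we can choose $C_1$, independently of $c$, such that $V'$ satisfies (S1) except with probability $p^{-10}$.

In the same way, for fixed $i,b,A$ with $\|b\|\le C$ and $|A|\le C\ell^2\log p$,
$$\mathbb P\big[\|\hat r^{(1)}(i,b)_A\|^2>C\ell\big]\le p^{-10}.\tag{4}$$

*Step 4: Concentration over many rows.* Fix $A\subseteq F$, a set $Y\subseteq U$ of size $f\ge1$, and vectors $b_i$, $i\in Y$, that form a matrix of norm at most $C$. Let $R,R^{(1)},R^{(2)}$ be the $Y\times A$ matrices of population and empirical residual covariances. Then
$$\sum_{i\in Y}Z(i,b_i,A)-\|R\|_F^2=\langle R^{(1)},R^{(2)}-R\rangle+\langle R,R^{(1)}-R\rangle.\tag{5}$$

Let $M$ be a fixed matrix with $M_{ii}=0$. After whitening, $\langle M,R^{(s)}\rangle$ is a quadratic form in independent standard Gaussians. Its matrix has squared Frobenius norm at most $C\|M\|_F^2/n$ and operator norm at most $C\|M\|/n$. If $\|M\|_F^2\le Cf\ell$ and $\|M\|\le C\ell$, Fact 2 therefore gives
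$$\mathbb P\big[|\langle M,R^{(s)}-R\rangle|\ge f\mu/32\big]\le2e^{-nf/(C\ell)}\le p^{-10f}.$$

We apply this with $M=R$, which has $\|R\|\le C$. We also apply it, conditionally on batch 1, with $M=R^{(1)}$. By (5),
$$\mathbb P\Big[\Big|\sum_{i\in Y}Z(i,b_i,A)-\|R\|_F^2\Big|\ge\frac{f\mu}{16},\ \ \|R^{(1)}\|_F^2\le Cf\ell,\ \ \|R^{(1)}\|\le C\ell\Big]\le2p^{-10f}.\tag{6}$$

*Step 5: $V'$ is self-supporting.* Use (4), and (6) with $f=1$. Except with probability $9p^{-9}$, all the statistics
$$Z(i,\tilde b_i,V'),\quad Z(i,\tilde b_i,J_i)\quad(i\in W),\qquad Z(i,\hat b_i,V'\cup J_i)\quad(i\in Q)\tag{7}$$
are within $\mu/16$ of their means. If $i\in V'\cap W$, then $i\in V$, and by (3) one of the first two means is at least $\mu/2$. So $V'$ satisfies (S2).

*Step 6: No other self-supporting set is as large.* Fix $A\ne V'$ with $U\setminus W\subseteq A\subseteq U$ and $|A|\ge|V'|$. Put $Y=A\setminus V'$ and $f=|Y|$. Then $f\ge1$, $Y\subseteq W\setminus V$ and $|V'\setminus A|\le f$. For each $f$ there are at most $p^f(p+1)^f\le p^{3f}$ such sets.

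When the statistics (7) are accurate, (3) gives $Z(i,\tilde b_i,J_i)\le\mu/8$ for $i\in Y$. So if $A$ is self-supporting, then
$$\sum_{i\in Y}Z(i,\tilde b_i,A)\ge f\mu/4.$$
But $\|R\|_F^2\le f\mu/16$ by (3), and (S1) supplies the two norm conditions in (6). A union bound shows that this happens for some $A$ with probability at most $\sum_{f\ge1}2p^{-7f}\le4p^{-7}$.

The failure probabilities sum to at most $p^{-4}$. Outside these events $\widehat A=V'$. By (3) and the accuracy of the third statistic in (7), the output is then exactly $V$. ∎

*Proof of Theorem 1.* The initial scale $\ell_0$ is at least $\max\{\bar d_{\max},\ell^*\}$, so the first round is valid. If a valid round at scale $\ell$ succeeds, it ends with $U=V_\ell$, with all other neighborhoods correct, and with $F=\{i:d^i_{\max}>\ell\}$. The next round is then valid.

After at most $2+\log_2p$ successful rounds, $U$ is empty. By Lemmas 1 and 2, all these rounds succeed with probability at least $1-1/p$.

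After the first round, vertex $i$ is sampled only at scales $\ell<2d^i_{\max}$, and these scales sum to at most $4d^i_{\max}$. Since $3n\le6c\,\ell\log p$, the total cost is at most
$$6c(\ell_0+4\bar d_{\max})\,p\log p\le30c\,\ell_0\,p\log p\le B.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 The models

Let $d\ge4$ be a power of two, and let $g\ge1$ be an integer with $w=dg\le p/4$. Partition $[p]$ into sets $L,L',O$ with $|L|=|L'|=w$, so that $|O|\ge p/2$.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $d$. Let $\Pi$ be block diagonal with $g$ copies of $(I+H/\sqrt d)/2$. It is an orthogonal projection, and every entry within a block has magnitude at least $1/(2\sqrt d)$.

Put $\theta=2\kappa$, and split $L$ into $d$ groups of size $g$. Draw $\gamma\in\mathbb R^L$ by choosing a uniform vertex and a uniform sign independently in each group, and placing $\pm\theta/\sqrt d$ there. Obtain $\bar\gamma$ from $\gamma$ by reversing the signs in the first $d/2$ groups. Then $\|\gamma\|=\theta$ and $\gamma^T\bar\gamma=0$.

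Let $\xi\sim\mathcal N(0,I_p)$. In each model below, $X_{L'}=\frac12\Pi X_L+\xi_{L'}$, and all unspecified coordinates equal those of $\xi$.

- The *base model* $P_0$ has no further dependence.
- The *hub model* $P_\gamma^u$, for $u\in O$, has $X_u=\gamma^TX_L+\sqrt{1-\theta^2}\,\xi_u$.
- The *twin model* $P^{uv}_{\gamma,\tau}$, for distinct $u,v\in O$ and $\tau\in\{0,\theta/\sqrt d\}$, has $X_u=\xi_u+\tau\xi_v$ and $X_L=\gamma\xi_u+\bar\gamma\xi_v+\xi_L$.

**Lemma 3.** *These models satisfy (B1) and (B2), with $d_{\max}\le3d$ and $\bar d_{\max}\le9wd/p$. The base and twin models satisfy (B3) with $\eta=0$. The hub models satisfy it with $\eta=8\kappa^2$, and with $\eta=0$ if $g=1$.*

*Proof.* The base model has $K_{LL}=I+\Pi/4$, $K_{LL'}=-\Pi/2$ and $K_{L'L'}=I$. Its spectrum lies in $[0.6,1.7]$. Its nonzero off-diagonal entries have magnitude at least $1/(8\sqrt d)$. Degrees are $2d-1$ in $L$ and $d$ in $L'$.

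The twin model leaves these blocks unchanged and has
$$K_{Lu}=-\gamma,\quad K_{Lv}=\tau\gamma-\bar\gamma,\quad K_{uv}=-\tau(1+\theta^2),$$
$$K_{uu}=1+\theta^2,\quad K_{vv}=(1+\theta^2)(1+\tau^2).$$
Thus $u$ and $v$ are joined to $\operatorname{supp}\gamma$, and they are joined to each other exactly when $\tau\ne0$.

The hub model adds $(e_u-\gamma)(e_u-\gamma)^T/(1-\theta^2)-e_ue_u^T$ to the base precision matrix. Its graph is the base graph with $u$ joined to $\operatorname{supp}\gamma$. Entries of $K_{LL}$ change by at most $2\theta^2/d$. If $g=1$, then $L$ is a clique, so no non-edge is affected. In general, the non-edges in a row $j\in\operatorname{supp}\gamma$ have energy at most
$$\frac{\theta^4}{(1-\theta^2)^2d}\le\frac{(8\kappa^2)^2}{2d+1},$$
and $d_j=2d$.

Both perturbations have norm at most $3\theta\le0.06$, which gives (B1). There are at most $3w$ non-isolated vertices, with degrees between $d$ and $2d+1$. Every edge has magnitude at least $\kappa/\sqrt d$. The remaining claims follow. ∎

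### B.2 Indistinguishability

**Lemma 4.** *Let $P_\gamma$ be either $P^u_\gamma$ or $P^{uv}_{\gamma,0}$. If $n\le\frac d{30}\log(1+g/d)$, then*
$$\mathrm{TV}(P_0^{\otimes n},\mathbb E_\gamma P_\gamma^{\otimes n})\le0.1.$$
*For the hub model with $g=1$, the same holds whenever $n\le\sqrt d$.*

*Proof.* Let $\lambda_\gamma=dP_\gamma/dP_0$ and $\chi(\gamma,\gamma')=\mathbb E_0[\lambda_\gamma\lambda_{\gamma'}]$. By Cauchy–Schwarz, it suffices to show $\mathbb E\chi(\gamma,\gamma')^n\le1.04$ for independent $\gamma,\gamma'$. The variables $X_{L'}$ cancel from the likelihood ratios. Let $J\sim\mathrm{Bin}(d,1/g)$ be the size of the intersection of the two supports.

For centered Gaussians with covariances $I+A$ and $I+A'$, and a standard Gaussian reference, integration gives $\chi=\det(I-AA')^{-1/2}$. In the hub model this becomes
$$\chi=(1-\gamma^T\gamma')^{-1}\le e^{2|\gamma^T\gamma'|}\le e^{J/d}.$$

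In the twin model, put $\Gamma=[\gamma,\bar\gamma]$ and $z=(X_u,X_v)^T$. Then $\lambda_\gamma=\exp(X_L^T\Gamma z-\|\Gamma z\|^2/2)$. Since $\|\Gamma^T\Gamma'\|\le2\theta^2J/d$, integrating over $X_L$ gives
$$\chi=\mathbb E_0\,e^{z^T\Gamma^T\Gamma'z}\le(1-4\theta^2J/d)^{-1}\le e^{J/d}.$$

In both cases,
$$\mathbb E\chi^n\le\exp\Big(\frac dg\big(e^{n/d}-1\big)\Big)\le e^{1/30}<1.04,$$
where we used $(1+g/d)^{1/30}\le1+g/(30d)$.

Finally, when $g=1$ we have $\gamma^T\gamma'=\theta^2S/d$, where $S$ is a sum of $d$ independent signs. Put $t=2\theta^2n/d$, so that $t\sqrt d\le10^{-3}$. Then
$$\mathbb E\chi^n\le\mathbb Ee^{t|S|}\le1+t\,\mathbb E\big[|S|e^{t|S|}\big]\le1+t\sqrt d\,\big(2e^{2t^2d}\big)^{1/2}<1.04.\qquad∎$$

Let $T_u$ be the number of steps at which the algorithm observes $X_u$.

**Lemma 5.** *Let $P$ and $(P_\alpha)$ be models with the same law of $X_{[p]\setminus\{u\}}$, where each $P_\alpha$ has a different graph from $P$. Suppose that $\mathrm{TV}(P^{\otimes n},\mathbb E_\alpha P_\alpha^{\otimes n})\le0.1$ for some distribution of $\alpha$. Then any algorithm that learns these models has $P[T_u>n]\ge0.7$.*

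*Proof.* Let $\mathcal E$ be the event that $T_u\le n$ and the algorithm outputs the graph of $P$. Simulate the algorithm from two independent lists. Answer queries containing $u$ from a list of $n$ full samples, and stop if that list runs out. Answer all other queries from a list of samples of $X_{[p]\setminus\{u\}}$.

This simulation determines whether $\mathcal E$ occurs, and the second list has the same law under every model. Hence $P[\mathcal E]\le\mathbb E_\alpha P_\alpha[\mathcal E]+0.1\le0.2$. The algorithm succeeds under $P$ with probability at least $0.9$, so $P[T_u>n]\ge0.7$. ∎

The two twin models with the same $u,v,\gamma$ share the law of $X_{[p]\setminus\{u\}}$. Their conditional laws of $X_u$ have variance $1/(1+\theta^2)$, and their conditional means differ by $\theta X_v/\sqrt d$. Their Kullback–Leibler divergence is thus $\theta^2(1+\theta^2)/(2d)$. Pinsker's inequality and Lemma 5 give
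$$P^{uv}_{\gamma,0}[T_u>n]\ge0.7\qquad\text{for all }n\le d.\tag{8}$$

We will also use the budget constraint in the form
$$B\ge(n+1)\sum_{u\in O}P_0[T_u>n].\tag{9}$$

### B.3 The four bounds

*Part (d), and the second term of (a).* Take $g=1$ and $D/8<d\le D/4$. The hypotheses imply $D\le p$, so $w\le p/4$. Also $9wd\le D^2\le p\bar d$. By Lemma 3, all three kinds of model lie in $\mathcal M_0(\bar d,D)$.

The base and hub models share the law of $X_{[p]\setminus\{u\}}$. Lemmas 4 and 5 with $n=\lfloor\sqrt d\rfloor$, followed by (9), give $B\ge0.35\,p\sqrt d$.

For a passive algorithm, the law of $T_u$ does not depend on the model. So (8) and (9) with $n=d$ give $B\ge0.35\,pd$.

*The first term of (a).* Here we use a different ensemble. Let $s=\min\{\lfloor\bar d\rfloor,\lfloor p/4\rfloor\}$ and $k=\lfloor p/(2s)\rfloor\ge2$. Consider the bipartite graphs whose biadjacency matrix is an $s\times s$ array of $k\times k$ permutation matrices, with any remaining vertices isolated. The logarithm of their number is
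$$s^2\log k!\ge\tfrac12s^2k\log k=\Omega\big(p\bar d\log(2p/\bar d)\big).$$

By Fact 3, each has a signed adjacency matrix $A$ with $\|A\|\le2\sqrt s$. Then $K=I+\kappa A/\sqrt s$ belongs to $\mathcal M_0(\bar d,D)$. For every $S$, the divergence of $\mathcal N(0,\Sigma_{SS})$ from $\mathcal N(0,I)$ is at most $|S|$. By the chain rule, as in [2], the mutual information between a uniformly chosen graph and the transcript is at most $B$. Fano's inequality completes (a).

*Parts (b) and (c).* If $\Delta<\bar d$, then $\Delta^3=p\bar d$, and both parts follow from (a). Otherwise, take
$$\Delta/8<d\le\Delta/4,\qquad g=\lfloor p\bar d/(4d\Delta)\rfloor.\tag{10}$$
Then $w\le p/4$, $3d\le D$, $9wd\le p\bar d$ and $g/d\ge2p\bar d/\Delta^3\ge2$.

For (c), the base and hub models lie in the class. Apply Lemmas 4 and 5 with $n=\lfloor\frac d{30}\log(1+g/d)\rfloor$, and then (9). This gives $B\ge\frac{pd}{100}\log(2p\bar d/\Delta^3)$.

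For (b), use the twin models and $n=\lfloor d/30\rfloor$. For a nested algorithm, $T_u>n$ holds exactly when $u\in S_{n+1}$. This event is determined by the first $n$ samples and the internal randomness. Averaging (8) over $\gamma$ and applying Lemma 4 gives $P_0[T_u>n]\ge0.6$ for every $u\in O$. By (9), $B\ge pd/100$. ∎

**Remark.** Suppose (B2) were required only at the endpoint of larger degree, and let $D\le p/2$ be an integer. Take a star with center $h$ and $D-1$ leaves $X_j=2\kappa D^{-1/2}X_h+\xi_j$. Turning an isolated vertex $u$ into another leaf preserves the law of the other coordinates and has divergence $2\kappa^2/D$. Lemma 5 with $n=D$, summed over $u$, then gives $B=\Omega(pD)$ for every algorithm.

## Appendix C: Proof of Theorem 3

Take all twin models with the parameters (10) for $\bar d=1$ and $D=p^{1/3}$. The proof of Theorem 2(b) used correctness only on these models, so it gives the lower bound. The upper bound uses three rounds. Constants depend only on $\kappa$ and $\Lambda$, and are chosen so that each round fails with probability at most $0.01$.

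*Round 1.* Draw $O(d\log p)$ samples of $X_L$. There are $(2g)^d\le p^d$ possible values $\alpha$ of $\gamma$, and
$$\operatorname{Var}(\alpha^TX_L)=\theta^2+(\alpha^T\gamma)^2+(\alpha^T\bar\gamma)^2.$$
By chi-squared concentration and a union bound, all the empirical variances are accurate to within $\theta^4/4$. The $\alpha$ with the largest empirical variance therefore satisfies $(\alpha^T\gamma)^2+(\alpha^T\bar\gamma)^2\ge\theta^4/2$.

*Round 2.* Put $Y=(\alpha^TX_L,\bar\alpha^TX_L)$. The vectors $\operatorname{Cov}(\xi_u,Y)$ and $\operatorname{Cov}(\xi_v,Y)$ have the same norm, which is at least $\theta^2/\sqrt2$. Thus $\|\operatorname{Cov}(X_j,Y)\|\ge\theta^2/2$ for $j\in\{u,v\}$. This covariance vanishes for every other $j\in O$. Thresholding the empirical covariances from $O(\log p)$ full samples identifies $\{u,v\}$.

*Round 3.* Run the selection step with $U=F=L\cup L'\cup\{u,v\}$ and $\ell=2d$. By Lemma 1 it recovers every nonempty neighborhood.

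The total cost is $O((wd+p)\log p)=O(p\log p)$. ∎

## Appendix D: Helpful Results

**Fact 1** ([16]). Let $\mathbf Z$ be an $n\times k$ matrix of independent standard Gaussians, and let $t>0$. Then $\|\mathbf Z\|\le\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. If $k\le n$, then $\sigma_{\min}(\mathbf Z)\ge\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

**Fact 2** (Hanson–Wright; see [17]). There is a universal constant $a>0$ such that, for a standard Gaussian vector $z$, a square matrix $A$ and $t>0$,
$$\mathbb P\big[|z^TAz-\operatorname{tr}A|\ge t\big]\le2\exp\Big(-a\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big).$$

**Fact 3** ([15]). Every $s$-regular bipartite graph with $s\ge3$ has a signed adjacency matrix of norm at most $2\sqrt{s-1}$. For $s\le2$, every signing has norm at most $s\le2\sqrt s$.
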